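\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MDD}{\mathrm{MDD}}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Ncal}{\bm{\mathcal N}}
\newcommand{\Tcal}{\bm{\mathcal T}}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bV}{\mathbf V}
\newcommand{\bP}{\mathbf P}
\newcommand{\bM}{\mathbf M}
\newcommand{\bK}{\mathbf K}
\newcommand{\bD}{\mathbf D}
\newcommand{\bL}{\mathbf L}
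\newcommand{\bPi}{\bm\Pi}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Testing Conditional Mean Independence:\\ A Short Proof of the Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the main theorem of \citet{LZ}, who test whether $\bX$ affects the mean of $Y$ given $\bZ$ by computing the martingale difference divergence (MDD) of sieve residuals. They derive the limiting null distribution by two different arguments, one for a fixed and one for a growing number of basis functions. We obtain both limits at once. The error in the residuals is measured in a seminorm adapted to the statistic, where its random part is controlled by a single trace, and a moment calculation shows that this trace tends to zero. No matrix is inverted, and no Hoeffding decomposition or spectral truncation is needed. The proof requires only a finite first moment of the covariates and a bounded conditional variance of the error, so it also covers heteroskedastic errors. Validity of the wild bootstrap and power under fixed and local alternatives follow from the same estimates.
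\end{abstract}

\section{Introduction}
Deciding whether a group of predictors can be dropped from a regression is one of the oldest problems in data analysis. For a response $Y\in\R$, predictors of interest $\bX\in\R^s$ and conditioning variables $\bZ\in\R^q$, its model-free form is the hypothesis of conditional mean independence,
\begin{equation}\label{eq:null}
H_0:\ \E[Y\mid\bX,\bZ]=\E[Y\mid\bZ]\quad\text{almost surely.}
\end{equation}

Many tests of \eqref{eq:null} follow the integrated conditional moment approach of \citet{Bierens}: they fit the null model and then measure the covariance of the residuals with a rich family of functions. \citet{DG} fit the null model by kernel smoothing, whereas \citet{LHZ} and \citet{Sorensen} use series estimators. More recently, \citet{Esc24} and \citet{LLS} have handled the effect of parameter estimation through projected kernels, and \citet{Esc26} combines such kernels with cross-fitting to allow machine-learning estimators.

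\citet{LZ} apply the $\mathcal U$-centered sample MDD \citep{SZ,SR,PSY} to the residuals of one full-sample sieve regression on $p$ basis functions. Their main result is the null limit of this statistic, stated as their Theorem~3.1 for fixed $p$ and their Theorem~3.2 for growing $p$. We know of no proofs other than theirs. For fixed $p$, they expand the statistic into three fourth-order $U$-statistics, remove the sample Gram matrix, apply a Hoeffding decomposition and truncate a spectral expansion. For growing $p$, they write the statistic as a squared norm minus a diagonal term. The squared norm is treated by bounding the inverse Gram matrix, comparing the sample and population projections of a feature map, and making three successive replacements. The diagonal term has its own argument, which uses bounded covariates and a fourth moment of the error.

Our proof differs from theirs in three respects. First, we control the squared norm and the diagonal term together. The statistic is a difference of two nonnegative quadratic forms, and we measure errors by their \emph{sum}, whose matrix we call $\bM$. If $\bP$ is the hat matrix, all that has to be shown about the regression is $\tr(\bP\bM)\to0$ in probability. Second, we never use a formula for $\bP$. We compare it with an explicit matrix $\bL$ through the identity $\bP\bL=\bL$, after which the trace is bounded by taking expectations entry by entry. Third, the diagonal term at the true errors is exactly a $U$-statistic of order three, so its limit is given by a law of large numbers. None of these steps depends on whether $p$ is fixed. They also allow heteroskedastic errors of bounded conditional variance, whereas \citet{LZ} assume independent errors and leave heteroskedasticity for future work.

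On the other hand, several ingredients are borrowed. The algebraic identity in Lemma~\ref{lem:form} is essentially Lemma~A.2 of \citet{LZ}, and we prove it again. The nonnegativity of the diagonal weights, the arguments that the limiting distribution function is continuous and increasing, and the computation matching the two forms of the fixed-$p$ limit are also theirs. A Hilbert-space central limit theorem was already applied to series residuals by \citet{LHZ}. Our matrix $\bL$ is the smoother of the classical orthogonal series estimator, and our bound on $\bP-\bL$ is a form of the second-moment bound of \citet{Newey} for the Gram matrix. Third-order $U$-statistics arise in a similar way for distance covariance; see \citet[Appendix~A]{Dehling}. For the bootstrap we use the two-copy device of \citet{H52}, as presented by \citet{BK}.

Section~\ref{sec:prelim} fixes notation and lists the classical results we use. Section~\ref{sec:test} states the limit theorem, and Sections~\ref{sec:boot} and~\ref{sec:power} give its consequences for the bootstrap and for power. Section~\ref{sec:disc} closes with a discussion. The proofs are in the Appendix; that of the main theorem uses only Lemmas~\ref{lem:form} and~\ref{lem:trace}.

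\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Put $\bW=(\bX,\bZ)$, $f(\bZ)=\E[Y\mid\bZ]$ and $e=Y-f(\bZ)$, so that $H_0$ reads $\E[e\mid\bW]=0$. Primes mark independent copies, $\sigma^2=\E e^2$ and $\mu_D=\E\|\bW-\bW'\|$. The sample has size $n\ge4$, $A_{ij}=\|\bW_i-\bW_j\|$, and $\E_W$ is expectation given $\bW_1,\dots,\bW_n$. We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise product.

A symmetric matrix $\mathbf A$ with zero diagonal, row sums $R_i$ and total sum $R_+$ has the $\mathcal U$-centered version
\[
\widetilde A_{ii}=0,\qquad
\widetilde A_{ij}=A_{ij}-\frac{R_i+R_j}{n-2}+\frac{R_+}{(n-1)(n-2)}\quad(i\ne j).
\]
Its rows sum to zero, since $\sum_j\widetilde A_{ij}=R_i-\{(n-2)R_i+R_+\}/(n-2)+R_+/(n-2)$.

\subsection{Review of Martingale Difference Divergence}
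There are a separable Hilbert space $\Hcal$ and a map $\Phi:\R^{s+q}\to\Hcal$ such that
\begin{equation}\label{eq:feature}
\langle\Phi(\bw),\Phi(\bv)\rangle=\|\bw\|+\|\bv\|-\|\bw-\bv\|;
\end{equation}
see \citet{Lyons}. As in \citet{LZ}, the limit is stated in terms of such a map. When a centered variable $u$ and $\bW$ have finite second moments,
\[
\MDD^2(u\mid\bW)=-\E[uu'\|\bW-\bW'\|]=\|\E[u\Phi(\bW)]\|^2,
\]
and this vanishes exactly when $\E[u\mid\bW]=0$ \citep[Theorem~1]{SZ}. For $\bu\in\R^n$ the sample version is
\[
\widehat\MDD{}^2(\bu\mid\bW)=\frac1{n(n-3)}\sum_{i\ne j}\widetilde A_{ij}\widetilde B_{ij},
\qquad B_{ij}=\tfrac12(u_i-u_j)^2 .
\]

We use two classical limit theorems for an i.i.d.\ sequence $\chi_1,\chi_2,\dots$, both of which are also used by \citet{LZ}.
\begin{itemize}
\item[(T1)] Let the $\chi_i$ lie in a separable Hilbert space. If $\E\|\chi_1\|<\infty$, then $n^{-1}\sum_i\chi_i\to\E\chi_1$ almost surely. If $\E\|\chi_1\|^2<\infty$ and $\E\chi_1=0$, then $n^{-1/2}\sum_i\chi_i$ converges in distribution to a centered Gaussian element with covariance $\E[\chi_1\otimes\chi_1]$ \citep{AG}.
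\item[(T2)] If $\varphi(\chi_1,\chi_2,\chi_3)$ is real and integrable, the average of $\varphi(\chi_i,\chi_j,\chi_k)$ over distinct $i,j,k\le n$ converges almost surely to its mean \citep{H61}.
\end{itemize}
We also use the conditional Markov inequality without comment: a nonnegative variable whose conditional mean is $o_p(1)$, or $O_p(1)$, is itself $o_p(1)$, or $O_p(1)$.

\section{Null Limit of the Test Statistic}\label{sec:test}
Let $g_0=1,g_1,g_2,\dots$ be a finite or infinite sequence of functions, not depending on $n$, with $\E[g_j(\bZ)g_k(\bZ)]=\mathbf 1\{j=k\}$. We regress $Y$ on the span of $g_0,\dots,g_p$. Only the span matters, so the orthonormal basis need not be known. Let $\bP$ be the orthogonal projection of $\R^n$ onto the span of the vectors $(g_j(\bZ_i))_{i\le n}$, $0\le j\le p$, and let $\bPi=\mathbf I-\bP$. The residuals and the test statistic are
\[
\widehat\be=\bPi\mathbf Y,\qquad T_n=n\,\widehat\MDD{}^2(\widehat\be\mid\bW).
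\]

\begin{assumption}\label{as:main}
Either $p$ is fixed or $p=p_n\to\infty$, and:
\begin{itemize}
\item[(C1)] The $(\bW_i,e_i)$ are independent copies of $(\bW,e)$, whose law does not depend on $n$. Moreover $\E\|\bW\|<\infty$ and $\E[e^2\mid\bW]\le\bar\sigma^2$ almost surely, for a constant $\bar\sigma^2$.
\item[(C2)] $\sum_{j=0}^pg_j(\bZ)^2\le\zeta_p^2$ almost surely, where $\delta_n^2:=\zeta_p^2(p+1)/n\to0$.
\item[(C3)] $f$ is a linear combination of $g_0,\dots,g_p$ plus a remainder $r_p$ with $|r_p(\bZ)|\le a_p$ almost surely, where $\sqrt n\,a_p\to0$.
\end{itemize}
\end{assumption}

Let $\beta_j=\E[g_j(\bZ)\Phi(\bW)]$ and $h_p(\bW)=\Phi(\bW)-\sum_{j=0}^p\beta_jg_j(\bZ)$. By \eqref{eq:feature}, $\E\|h_0(\bW)\|^2=\frac12\E\|\Phi(\bW)-\Phi(\bW')\|^2=\mu_D$. Orthonormality then gives
\begin{equation}\label{eq:orth}
\E[g_j(\bZ)h_p(\bW)]=0\quad(0\le j\le p),\qquad
\E\|h_p(\bW)\|^2=\mu_D-\sum_{j=1}^p\|\beta_j\|^2\le\mu_D .
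\end{equation}
If $p$ is fixed, set $h=h_p$. If $p\to\infty$, let $h$ be the mean-square limit of $h_p$, which exists because $\sum_j\|\beta_j\|^2<\infty$. In both cases $\E\|h_p(\bW)-h(\bW)\|^2\to0$. Finally, define
\[
\bm\Gamma=\E[e^2\,h(\bW)\otimes h(\bW)],\qquad
\kappa=\E[e_1^2(A_{12}+A_{13}-A_{23})].
\]

\begin{theorem}\label{thm:main}
Let $\Gcal$ be a centered Gaussian element of $\Hcal$ with covariance $\bm\Gamma$. If $H_0$ and Assumption~\ref{as:main} hold, then
\[
T_n\rightarrow^D\Lcal:=\|\Gcal\|^2-\kappa .
\]
If also $\bm\Gamma\ne0$, then $\sup_t|\Prob(T_n\le t)-\Prob(\Lcal\le t)|\to0$.
\end{theorem}

When $e$ is independent of $\bW$, we have $\bm\Gamma=\sigma^2\E[h\otimes h]$ and $\kappa=\sigma^2\mu_D$. For fixed $p$, \citet{LZ} state the limit in a spectral form, which is obtained by expanding the square. To write it down, put $\bV=(\bW,e)$ and $\mathbf g=(g_1,\dots,g_p)^\top$, and let
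\begin{gather*}
U(\bw,\bv)=\|\bw-\bv\|-\E\|\bw-\bW\|-\E\|\bv-\bW\|+\mu_D,\\
\mathbf H=-\E[\mathbf g(\bZ)\mathbf g(\bZ')^\top\|\bW-\bW'\|],\qquad
\mathbf k_p(\bV)=-e\,\E[U(\bW,\bW')\mathbf g(\bZ')\mid\bW].
\end{gather*}

\begin{proposition}\label{prop:spectral}
In Theorem~\ref{thm:main}, let $p$ be fixed and let $e$ be independent of $\bW$. Let $\lambda_k$ and $\psi_k$ be the nonzero eigenvalues and orthonormal eigenfunctions of the kernel $-ee'U(\bW,\bW')$. Let $\{G_k\}$, $\Ncal$, $\Tcal$ be centered and jointly Gaussian, with the joint covariance of $\{\psi_k(\bV)\}$, $e\,\mathbf g(\bZ)$, $2\mathbf k_p(\bV)$. Then
\[
\Lcal\overset D=\sum_k\lambda_k(G_k^2-1)+\Ncal^\top\mathbf H\Ncal-\Tcal^\top\Ncal .
\]
\end{proposition}

\begin{remark}
These statements contain both null limits of \citet{LZ}. Their fixed-$p$ Conditions (A1)--(A4) require an exact linear model, a standardized basis bounded by a constant $C$, an independent square-integrable error and $\E\|\bW\|^4<\infty$. Assumption~\ref{as:main} then holds with $\zeta_p^2=1+C^2$ and $a_p=0$, so Theorem~\ref{thm:main} and Proposition~\ref{prop:spectral} give their Theorem~3.1, including its joint covariance.

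Their growing-$p$ Conditions (B1)--(B4) require bounded $\bW$, an independent error with $\sigma^2>0$ and $\E e^4<\infty$, a bound $\|\mathbf g\|\le\xi_p$ with $\xi_p^2p/n\to0$, Condition (C3), and $\E\|h(\bW)\|^2>0$. Since $\xi_p^2\ge p\ge1$, Condition (C2) holds with $\zeta_p^2=1+\xi_p^2$ and $\delta_n^2\le4\xi_p^2p/n$. Also $\bm\Gamma\neq0$, so Theorem~\ref{thm:main} gives their Theorem~3.2.
\end{remark}

Condition (C2), like their Condition (B2), forces $p=o(\sqrt n)$. It enters the proof of Theorem~\ref{thm:main} only through the trace bound, and for a complete basis that bound holds under much less.

\begin{proposition}\label{prop:complete}
If $g_0,g_1,\dots$ is complete in $L^2$ of the law of $\bZ$ and $p\to\infty$, then Theorem~\ref{thm:main} holds with (C2) replaced by $p/n\to0$.
\end{proposition}

\section{Validity of the Bootstrap-based Test}\label{sec:boot}
The wild bootstrap of \citet{LZ} refits the regression to the responses $\bP\mathbf Y+\bm\eta\circ\widehat\be$. Its residuals and statistic are therefore
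\[
\widehat\be^*=\bPi(\bm\eta\circ\widehat\be),\qquad T_n^*=n\,\widehat\MDD{}^2(\widehat\be^*\mid\bW).
\]
Write $\Prob^*$ for probability given the sample. For $0<\alpha<1$, the test rejects when $T_n$ exceeds the $(1-\alpha)$ quantile $t_n^*$ of $T_n^*$ under $\Prob^*$.

\begin{assumption}\label{as:boot}
The weights $\eta_i$ are i.i.d., have mean zero and variance one, and are independent of the sample.
\end{assumption}

\begin{theorem}\label{thm:boot}
If $H_0$ and Assumptions~\ref{as:main} and~\ref{as:boot} hold, then $\Prob^*(T_n^*\le t)\rightarrow^p\Prob(\Lcal\le t)$ at every continuity point $t$ of the limit. If also $\bm\Gamma\ne0$, then $\sup_t|\Prob^*(T_n^*\le t)-\Prob(\Lcal\le t)|\rightarrow^p0$.
\end{theorem}

This contains Theorems~4.1 and~4.2 of \citet{LZ}. It does not need the eighth moments assumed in the first, or the Gaussian weights used in the proof of the second.

\section{Power under Fixed and Local Alternatives}\label{sec:power}
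Consider the alternatives
\begin{equation}\label{eq:alt}
Y=f(\bZ)+c_n\Delta(\bW)+\varepsilon,\qquad
\E[\varepsilon\mid\bW]=0,\quad \E[\Delta(\bW)\mid\bZ]=0,\quad \E[\Delta(\bW)^2]<\infty .
\end{equation}
Here $\varepsilon$ replaces $e$ in Assumption~\ref{as:main} and in $\bm\Gamma$, $\kappa$ and $\Lcal$. Put $\tau_n=\sqrt n\,c_n$ and $m_\Delta=\E[\Delta(\bW)\Phi(\bW)]$, and let $t_\alpha$ be the $(1-\alpha)$ quantile of $\Lcal$.

\begin{theorem}\label{thm:power}
Suppose that \eqref{eq:alt} and Assumptions~\ref{as:main} and~\ref{as:boot} hold.
\begin{enumerate}
\item[(i)] If $|\tau_n|\to\infty$, then $T_n/\tau_n^2\rightarrow^p\|m_\Delta\|^2$. If also $m_\Delta\ne0$, then $\Prob(T_n>t_n^*)\to1$.
\item[(ii)] If $\tau_n\to\tau\in\R$, then $T_n\rightarrow^D\Lcal_\tau:=\|\Gcal+\tau m_\Delta\|^2-\kappa$. If also $\bm\Gamma\ne0$, then $\Prob(T_n>t_n^*)\to\Prob(\Lcal_\tau>t_\alpha)$, which equals $\alpha$ when $\tau=0$.
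\end{enumerate}
\end{theorem}

When $\E\|\bW\|^2<\infty$, the quantity $\|m_\Delta\|^2=\MDD^2(\Delta\mid\bW)$ is positive unless $\Delta=0$ almost surely. Theorem~\ref{thm:power} thus covers Theorems~5.1--5.4 of \citet{LZ}, with the fixed-$p$ local limit written as a squared norm.

\section{Discussion and Conclusions}\label{sec:disc}
The normal equations allow $\Phi$ to be replaced by $h_p$ in the statistic with no error at all. This accounts for the whole first-order effect of estimating $f$. What remains is bounded by $\tr(\bP\bM)$ and by the sieve bias, for fixed and growing $p$ alike, and the same bounds govern the bootstrap and the alternatives.

Our argument uses the fact that $\bP$ depends only on $\bZ_1,\dots,\bZ_n$. It therefore does not cover a choice of $p$ based on the responses, such as cross-validation, and that question of \citet{LZ} is not addressed here.

\appendix
\setcounter{equation}{0}
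\renewcommand{\theequation}{\thesection.\arabic{equation}}
\section{Technical Proofs}
Define the $n\times n$ matrices $\bK$, $\bD$ and $\bM$ by
\[
K_{ij}=\frac1n\langle h_p(\bW_i),h_p(\bW_j)\rangle,\qquad
\bD=\frac1n\operatorname{diag}(d_1,\dots,d_n),\qquad \bM=\bK+\bD,
\]
where $d_i$ is the average of $A_{ij}+A_{ik}-A_{jk}$ over the $(n-1)(n-2)$ pairs $(j,k)$ with $i,j,k$ distinct. The triangle inequality gives $d_i\ge0$, so all three matrices are positive semidefinite. Since $\E d_i=\mu_D$, \eqref{eq:orth} gives
\begin{equation}\label{eq:trM}
\E\tr\bM\le2\mu_D,\qquad\text{and hence}\qquad\tr\bM=O_p(1).
\end{equation}
For $\bx\in\R^n$ put
\[
Q(\bx)=\bx^\top(\bK-\bD)\bx,\qquad \|\bx\|_M^2=\bx^\top\bM\bx\le\|\bx\|^2\tr\bM .
\]
The Cauchy--Schwarz inequality gives $|\bx^\top\bK\by|+|\bx^\top\bD\by|\le\|\bx\|_M\|\by\|_M$, so that
\begin{equation}\label{eq:perturb}
|Q(\bx+\by)-Q(\bx)|\le2\|\bx\|_M\|\by\|_M+\|\by\|_M^2 .
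\end{equation}

\subsection{Proofs under the null hypothesis}

\begin{lemma}\label{lem:form}
If $\bP\bu=\mathbf 0$, then $n\,\widehat\MDD{}^2(\bu\mid\bW)=\frac n{n-3}Q(\bu)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:form}]
For $i\ne j$, $\widetilde B_{ij}$ equals $-u_iu_j$ plus terms that depend on at most one of $i,j$. The rows and columns of $\widetilde{\mathbf A}$ sum to zero, so $\sum_{i\ne j}\widetilde A_{ij}\widetilde B_{ij}=-\bu^\top\widetilde{\mathbf A}\bu$. Summing in the definition of $d_i$ gives
\[
(n-1)(n-2)d_i=2(n-2)R_i-(R_+-2R_i)=2(n-1)R_i-R_+ .
\]
Hence $\widetilde A_{ij}=A_{ij}-\frac12(d_i+d_j)+d_i\mathbf 1\{i=j\}$ for all $i,j$. Substitute \eqref{eq:feature} for $A_{ij}$. Because $\sum_iu_i=0$, terms that depend on one index again drop out, and
\[
-\bu^\top\widetilde{\mathbf A}\bu=\Big\|\sum_iu_i\Phi(\bW_i)\Big\|^2-\sum_id_iu_i^2 .
\]
Since $\sum_iu_ig_j(\bZ_i)=0$ for $0\le j\le p$, we may replace $\Phi$ by $h_p$. The right side is then $nQ(\bu)$.
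\end{proof}

\begin{lemma}\label{lem:trace}
Under (C1) and (C2), $\tr(\bP\bM)=o_p(1)$ and $\max_iP_{ii}=o_p(1)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $L_{ij}=n^{-1}\sum_{l=0}^pg_l(\bZ_i)g_l(\bZ_j)$. The matrix $\bL$ is positive semidefinite and its columns lie in the range of $\bP$, so $\bP\bL=\bL$. By orthonormality and (C2),
\[
\tr\bP\le p+1=\E\tr\bL,\qquad L_{ii}\le\zeta_p^2/n,\qquad \E L_{ij}^2=(p+1)/n^2\quad(i\ne j).
\]
Therefore
\begin{equation}\label{eq:PL}
\E\|\bP-\bL\|_F^2=\E\Big[\tr\bP-2\tr\bL+\sum_{i\ne j}L_{ij}^2\Big]+\E\sum_iL_{ii}^2
\le0+\frac{\zeta_p^2}n\E\tr\bL=\delta_n^2 .
\end{equation}
For $i\ne j$, independence and \eqref{eq:orth} give $\E[L_{ij}M_{ij}]=n^{-2}\sum_{l=0}^p\|\E[g_l(\bZ)h_p(\bW)]\|^2=0$. The nonnegative variable $\tr(\bL\bM)$ thus has mean $\sum_i\E[L_{ii}M_{ii}]\le2\mu_D\zeta_p^2/n\to0$. Since $\|\bM\|_F\le\tr\bM$, \eqref{eq:trM} and \eqref{eq:PL} yield
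\[
0\le\tr(\bP\bM)\le\tr(\bL\bM)+\|\bP-\bL\|_F\tr\bM=o_p(1).
\]
Finally, $\max_iP_{ii}\le\zeta_p^2/n+\|\bP-\bL\|_F=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (C3), $\widehat\be=\be-\bP\be+\bPi\mathbf r$, where $\mathbf r=(r_p(\bZ_i))_{i\le n}$. Under $H_0$ and (C1) we have $\E_W[\be\be^\top]\preceq\bar\sigma^2\mathbf I$. Hence
\[
\E_W\|\be\|_M^2\le\bar\sigma^2\tr\bM,\qquad
\E_W\|\bP\be\|_M^2\le\bar\sigma^2\tr(\bP\bM),\qquad
\|\bPi\mathbf r\|_M^2\le na_p^2\tr\bM .
\]
By \eqref{eq:trM} and Lemma~\ref{lem:trace}, $\|\be\|_M=O_p(1)$ and $\|\widehat\be-\be\|_M=o_p(1)$. Lemma~\ref{lem:form} and \eqref{eq:perturb} now give $T_n=Q(\be)+o_p(1)$, where
\[
Q(\be)=\Big\|\frac1{\sqrt n}\sum_ie_ih_p(\bW_i)\Big\|^2
-\frac1{n(n-1)(n-2)}\sum_{i,j,k\text{ distinct}}e_i^2(A_{ij}+A_{ik}-A_{jk}).
\]
The second term has an integrable kernel by (C1), so it tends to $\kappa$ by (T2). Replacing $h_p$ by $h$ changes the element inside the norm by a term of mean square at most $\bar\sigma^2\E\|h_p(\bW)-h(\bW)\|^2\to0$. Thus
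\begin{equation}\label{eq:expansion}
T_n=\|S_n\|^2-\kappa+o_p(1),\qquad S_n=\frac1{\sqrt n}\sum_ie_ih(\bW_i),
\end{equation}
and $S_n\rightarrow^D\Gcal$ by (T1). This proves $T_n\rightarrow^D\Lcal$.

If $\bm\Gamma\ne0$, it has an eigenvector with a positive eigenvalue. The coordinate of $\Gcal$ along that vector is a nondegenerate normal variable independent of the orthogonal part of $\Gcal$. Conditioning on the latter shows that $\|\Gcal+m\|^2$ has no atoms, for every $m\in\Hcal$. So $\Lcal$ has a continuous distribution function, and weak convergence to it is uniform by P\'olya's theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Let $\chi=e\,h_0(\bW)$, and define $\Bcal:\R^p\to\Hcal$ by $\Bcal\bx=\sum_{j=1}^px_j\beta_j$. Double centering \eqref{eq:feature} gives $\langle h_0(\bw),h_0(\bv)\rangle=-U(\bw,\bv)$. For $j\ge1$ we have $\E g_j(\bZ)=0$ and $\beta_j=\E[g_j(\bZ)h_0(\bW)]$. It follows that
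\[
\mathbf H=\Bcal^*\Bcal,\qquad \mathbf k_p(\bV)=\Bcal^*\chi,\qquad e\,h_p(\bW)=\chi-\Bcal\{e\,\mathbf g(\bZ)\}.
\]
Consider the operator $J:u\mapsto\langle\chi,u\rangle$ from $\Hcal$ to $L^2$ of the law of $\bV$. Then $J^*J$ is the covariance of $\chi$, and $JJ^*$ has kernel $\langle\chi,\chi'\rangle=-ee'U(\bW,\bW')$. By the singular value decomposition of $J$, the covariance of $\chi$ is $\sum_k\lambda_ku_k\otimes u_k$ with orthonormal $u_k$, and $\psi_k(\bV)=\lambda_k^{-1/2}\langle\chi,u_k\rangle$. In particular $\sum_k\lambda_k=\E\|\chi\|^2=\sigma^2\mu_D=\kappa$.

Let $(\Gcal_0,\Ncal)$ be centered Gaussian with the covariance of $(\chi,e\,\mathbf g(\bZ))$. By the linear relations above, we may take $\Gcal=\Gcal_0-\Bcal\Ncal$, $\Tcal=2\Bcal^*\Gcal_0$ and $G_k=\lambda_k^{-1/2}\langle\Gcal_0,u_k\rangle$. Then $\|\Gcal_0\|^2=\sum_k\lambda_kG_k^2$, and expanding $\|\Gcal_0-\Bcal\Ncal\|^2-\sum_k\lambda_k$ gives the claim.
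\end{proof}

This completes the proof of both null limits of \citet{LZ}. The remaining proofs concern the extensions and consequences.

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
It suffices to show $\E\tr(\bP\bM)\to0$. We condition on the $\bZ_i$ and use only the rank of $\bP$, an idea familiar from \citet{DN}. Define $\bK_1$ and $\bK_2$ as $\bK$, with $h$ and $h_p-h$ in place of $h_p$. Then $\bK\preceq2\bK_1+2\bK_2$. Completeness gives $\E[h(\bW)\mid\bZ]=0$, so the off-diagonal entries of $\bK_1$ have mean zero given the $\bZ_i$, which determine $\bP$. By exchangeability,
\[
\E\tr(\bP\bM)\le\E\big[P_{11}\{2\|h(\bW_1)\|^2+A_{12}+A_{13}-A_{23}\}\big]+2\E\|h_p(\bW)-h(\bW)\|^2 .
\]
The variable in braces is integrable and does not depend on $n$, while $0\le P_{11}\le1$ and $\E P_{11}\le(p+1)/n\to0$. Dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
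Orders in probability now refer to the joint law of the sample and the weights. If $\bx$ is a function of the sample, then
\begin{equation}\label{eq:mult}
\E_W\|\bPi(\bm\eta\circ\bx)\|_M^2=\sum_i\E_W[x_i^2]\,(\bPi\bM\bPi)_{ii}\le\max_i\E_W[x_i^2]\,\tr\bM .
\end{equation}
For $\bx=\widehat\be-\be=\bPi\mathbf r-\bP\be$ we have $\E_W[x_i^2]\le na_p^2+\bar\sigma^2P_{ii}$. So $\|\widehat\be^*-\bPi(\bm\eta\circ\be)\|_M=o_p(1)$ by Lemma~\ref{lem:trace}. The errors $\eta_ie_i$ satisfy $H_0$ and (C1), with the same $\bm\Gamma$ and $\kappa$ as the $e_i$. The proof of \eqref{eq:expansion} applies to them and gives $\|\widehat\be^*\|_M=O_p(1)$ and
\begin{equation}\label{eq:bootexp}
T_n^*=\Big\|\frac1{\sqrt n}\sum_i\eta_ie_ih(\bW_i)\Big\|^2-\kappa+o_p(1).
\end{equation}
Let $T_n^{**}$ be computed from the same sample and an independent copy $\bm\eta'$ of the weights. The elements $\eta\,e\,h(\bW)$ and $\eta'e\,h(\bW)$ are uncorrelated. By (T1) in $\Hcal\times\Hcal$, the pair $(T_n^*,T_n^{**})$ therefore converges in distribution to two independent copies of $\Lcal$. Write $F_n^*(t)=\Prob^*(T_n^*\le t)$ and $F(t)=\Prob(\Lcal\le t)$. At a continuity point $t$ of $F$,
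\[
\E F_n^*(t)=\Prob(T_n^*\le t)\to F(t),\qquad
\E[F_n^*(t)^2]=\Prob(T_n^*\le t,\ T_n^{**}\le t)\to F(t)^2 .
\]
Hence $F_n^*(t)\rightarrow^pF(t)$. Every subsequence thus has a further subsequence along which, almost surely, $F_n^*\to F$ on a countable dense set and hence weakly. If $\bm\Gamma\ne0$, this convergence is uniform by P\'olya's theorem.
\end{proof}

\subsection{Proofs under the alternatives}
\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $v_i=\Delta(\bW_i)/\sqrt n$, and mark with a subscript $0$ the residuals obtained when $c_n=0$. Then
\[
\widehat\be=\widehat\be_0+\tau_n(\bv-\bP\bv),\qquad
\widehat\be^*=\widehat\be_0^*+\tau_n\bPi(\bm\eta\circ\bPi\bv).
\]
Since $\E\Delta^2<\infty$, we have $\|\bv\|=O_p(1)$ and $\max_i|v_i|=o_p(1)$. Given the $\bZ_i$, the $v_i$ are independent and centered, so the conditional mean of $\|\bP\bv\|^2$ is at most $\max_iP_{ii}\sum_i\E[v_i^2\mid\bZ_i]=o_p(1)$. Consequently $\|\bv\|_M=O_p(1)$, while $\|\bP\bv\|_M$, $\bv^\top\bD\bv$ and $\max_i|(\bPi\bv)_i|$ are $o_p(1)$. By \eqref{eq:mult}, so is $\|\bPi(\bm\eta\circ\bPi\bv)\|_M$.

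Next, $\E[\Delta h_p]=m_\Delta$ for every $p$, and $\E\|\Delta(h_p-h)\|\to0$ by the Cauchy--Schwarz inequality. So (T1) gives $n^{-1/2}\sum_iv_ih_p(\bW_i)\rightarrow^p\E[\Delta h]=m_\Delta$. Apply \eqref{eq:perturb} at $\bx=\bm\varepsilon+\tau_n\bv$ and at $\bx=\widehat\be_0^*$. We obtain
\[
T_n=\|S_n+\tau_nm_\Delta\|^2-\kappa+o_p(1+\tau_n^2),
\]
and \eqref{eq:bootexp} holds with remainder $o_p(1+\tau_n^2)$; in both, $\varepsilon$ replaces $e$. The stated limits of $T_n$ follow.

In case (i), $T_n^*/\tau_n^2\rightarrow^p0$. If $m_\Delta\neq0$, it follows that $t_n^*\le\tau_n^2\|m_\Delta\|^2/2<T_n$ with probability tending to one.

In case (ii), \eqref{eq:bootexp} holds as written, and hence so does the conclusion of Theorem~\ref{thm:boot}. Let $\bm\Gamma\ne0$. Then $\|\Gcal\|^2$ is a sum of independent $\chi_1^2$ variables with summable weights, the first of which is positive. The first term has a positive density on $(0,\infty)$. The sum of the others is below any given positive number with positive probability, by Markov's inequality for a far tail and independence of the finitely many remaining terms. So $F$ is continuous and strictly increasing on $[-\kappa,\infty)$, and $t_n^*\rightarrow^pt_\alpha$. As shown in the proof of Theorem~\ref{thm:main}, $\Lcal_\tau$ has no atoms. Slutsky's theorem now gives $\Prob(T_n>t_n^*)\to\Prob(\Lcal_\tau>t_\alpha)$.
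\end{proof}

\end{document}
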